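# The Price of Non-overlapping Perturbation in Location $k$-Anonymity: A Worst-Case Perspective

Claude

*Autonomous unpublished manuscript*

***Abstract*—When perturbed groups may overlap, the minimum location quality degradation $r^*$ that makes $n$ users in the plane $k$-anonymous can be computed in polynomial time. We study how much of this quality can be kept without overlap, in the worst case over all inputs, with coincident locations allowed. If each user must lie in exactly one cloaking disk, then degradation $2(n/k)r^*$ always suffices, even with disjoint disks. This bound is asymptotically tight, including the constant 2, when $n^{0.9}\le k=o(n)$. For every $k$ above a large absolute constant, it is tight up to a factor $O(\log n/\log k)$. If the disks must also share one radius, the worst-case increase in radius is $2^{\Theta(n/k)}$ as $n/k$ grows, for every $k\ge2$. If only the groups must be disjoint, then $2.962\,r^*$ always suffices, while $\frac83r^*$ can be insufficient for every $k\ge36$. The lower bounds are unconditional and apply to algorithms of any running time.**

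***Index Terms*—Crowdsensing, location privacy, $k$-anonymity, exact disk cover, lower bounds.**

## I. Introduction

Crowdsensing platforms collect reports that are useful only together with a location. A common way to protect the reporting users is to let at least $k$ of them share one perturbed location. The loss of quality is then the largest distance between a user and a perturbed location attached to that user.

Zhang *et al.* [1] formulated this trade-off as the Location Quality Degradation Minimization (**LQDM**) problem and solved it with an optimal algorithm, OLoQ. The algorithm covers the users by congruent disks and tags everyone in a disk with its center, so one user may receive several tags. The non-overlapping case of **LQDM** is set aside in [1] on the ground that its degradation is often large. No bound on this loss is given.

In this paper, we ask how closely any non-overlapping solution can approach the quality of OLoQ. The answer depends on what is forbidden to overlap, and two readings appear in the treatment of protected user maximization in [1]. The verbal definition and the heuristic there require only disjoint *groups*. The hardness argument, which starts from covering by disjoint unit disks, concerns the *disks*. The second reading is needed whenever a user's tag must be determined by the published disk in which the user lies. We show that the two readings have very different prices.

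### A. Contributions

Let $r^*$ be the degradation achieved by OLoQ. Our **main contributions** are worst-case bounds for planar inputs in which locations may coincide.

- For disks of arbitrary radii that cover each user exactly once, we prove that $2(n/k)r^*$ is always achievable. We construct instances that need $(2-o(1))(n/k)r^*$ when $n^{0.9}\le k=o(n)$, and $\Omega\big(\frac nk\cdot\frac{\log k}{\log n}\big)r^*$ whenever $n\ge k\ge10^{12}$. The price is thus nearly linear in $n$ even for a large fixed $k$.
- For disks of a common radius, as in the geometric formulation of [1], we prove that the price is $2^{\Theta(n/k)}$ as $n/k\to\infty$, for every $k\ge2$.
- For disjoint groups, we lower the greedy factor 3 to 2.962. For every $k\ge36$, we give an instance whose factor exceeds $8/3$.

Section II reviews earlier work, and Section III defines the problems. Section IV treats non-overlapping disks, and Section V treats non-overlapping groups. Section VI lists what remains open.

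## II. Related Work

### A. Clustering with Lower Bounds

Partitioning points into groups of a given minimum size and small radius is the $r$-gather problem of Aggarwal *et al.* [2], who gave a 2-approximation. Ene *et al.* [3] gave near-linear approximation algorithms and proved hardness of approximation in the plane. These results compare a partition with the best partition, whereas we compare it with the best overlapping solution. For our comparison, a factor 3 follows by choosing a maximal disjoint family of disks and tripling their radii. This is the argument of Vitali's covering lemma, and the same idea underlies Armon's approximation for $r$-gathering [4].

Arutyunova and Schmidt [5] allowed points to join several clusters in lower-bounded median and means clustering. They observed an unbounded gap to the disjoint optimum for those sum objectives. Drexler *et al.* [6] studied a similar gap under connectivity constraints. Neither work treats covers by non-overlapping disks.

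### B. Disjoint and Exact Disk Covers

Aloupis *et al.* [7] studied how many points can always be covered by disjoint unit disks. The work closest to ours is by Chun *et al.* [8], who require only that each point be covered exactly once. They constructed 657 points that have no such cover by unit disks. We take from this line of work the idea that a fine grid obstructs a cover because disks do not tile the plane.

Those obstructions concern one prescribed radius. Here we must exclude all mixtures of radii up to a large bound $R$. A filled square would use a number of points quadratic in $R$, while our construction uses a nearly linear number. We know of no earlier bounds on the ratios studied in Section IV.

## III. System Model and Problem Formulation

### A. System Model

As in [1], a trusted third party receives the locations of $n$ users and an integer $k$ with $2\le k\le n$. The locations form a multiset in the Euclidean plane, and every user must be protected. We write $D(c,r)$ for the closed disk with center $c$ and radius $r$. A disk is *$k$-enclosing* if it contains at least $k$ users.

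The overlapping optimum $r^*$ is the least $r$ such that each user lies in a $k$-enclosing disk of radius $r$. We consider instances with $r^*>0$.

### B. Problem Formulation

**Definition 1** (Partition). *A partition divides the users into groups of size at least $k$. Its cost is the least $r$ such that each group fits in a disk of radius $r$.*

**Definition 2** (Exact and Disjoint Covers). *An exact cover is a family of $k$-enclosing disks such that each user lies in exactly one of them. It is a disjoint cover if the disks are pairwise disjoint. Its cost is the largest radius.*

Let $r_P$, $r_E$ and $r_D$ be the infimum costs of partitions, exact covers and disjoint covers. Shrinking each disk about its center until it reaches its farthest user preserves feasibility. Hence these costs agree with the location quality degradation. Let $r_{CE}$ and $r_{CD}$ be the infimum common radii of exact and disjoint covers by congruent disks. Then
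$$r^*\le r_P\le r_E\le r_D,\qquad r_E\le r_{CE}\le r_{CD}.$$

**Definition 3** (Price). *For $X\in\{P,E,D,CE,CD\}$, the price $\Pi_X(n,k)$ is the supremum of $r_X/r^*$ over all instances with $n$ users and anonymity level $k$.*

We prove lower bounds for exact covers and upper bounds for disjoint covers, so each bound applies to both.

### C. Geometric Preliminaries

We use four standard facts.

1) Every open unit disk contains a point of $\mathbb Z^2$. A disk of radius $r$ contains at most $(2r+1)^2$ such points.
2) Two intersecting disks of radii $a$ and $b$ lie in a disk of radius $a+b$. Consequently, $j$ unit disks with connected union lie in a disk of radius $j$.
3) (Helly) A planar set lies in a disk of radius $r$ if every three of its points do.
4) (Jung) A planar set of diameter at most 2 lies in a disk of radius $2/\sqrt3$.

## IV. Bounds for Non-overlapping Disks

### A. Overview

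Suppose that the boundary of a disk $A$ in an exact cover passes through a fine grid of users. A second disk $B$ must then take over the users just outside $A$. Wherever $\partial A$ runs through the grid, we show that its distance to $\partial B$ is either very small or fairly large.

Along $\partial A$, this distance is governed by a quadratic polynomial. Such a polynomial cannot skip the intermediate range if it is tested at every scale. The two disks must therefore almost coincide, which covers some user twice. Only one test per scale is needed, so a few thin strips of users can replace a filled square.

### B. A Rigidity Lemma

Fix an exact cover $\mathcal H$ and a number $s\ge100$. For a disk $B=D(c,r)$, let $g_B(p)=\|p-c\|-r$.

**Definition 4** (Solid Point). *A point $p$ is solid if every point of $\mathbb Z^2\cap D(p,2s)$ is the location of a user, and every disk of $\mathcal H$ that meets $D(p,s)$ has radius at least $s$.*

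**Lemma 1.** *Let $A\in\mathcal H$, and let $p\in\partial A$ be solid. Some $B\in\mathcal H\setminus\{A\}$ satisfies $|g_B(p)|\le2$, and every $B'\in\mathcal H\setminus\{A,B\}$ satisfies $g_{B'}(p)>s/10$.*

*Proof.* We first show that at most two disks of $\mathcal H$ meet $D(p,s/10)$. Suppose that three do. Each has radius at least $s$, so it contains a disk of radius $s$ that meets $D(p,s/10)$. The centers of these three subdisks lie in $D(p,1.1s)$.

Two of the centers lie in a common sector of angle $2\pi/3$ at $p$. Their distance is therefore at most $1.1\sqrt3\,s\le2s-2$. The unit disk around their midpoint lies in both subdisks and in $D(p,2s)$. By Fact 1), it contains a user, who is covered twice. This is a contradiction.

The open unit disk that touches $A$ at $p$ from outside also contains a user. Let $B\ne A$ be the disk covering that user, so that $g_B(p)\le2$. Both $A$ and $B$ meet $D(p,s/10)$, and hence no other disk does.

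Finally, if $g_B(p)<-2$, then $B$ contains $D(p,2)$. It then contains the unit disk that touches $\partial A$ at $p$ from inside, and again a user is covered twice. ■

For $A=D(c,r)$ and orthonormal vectors $u,v$, we parametrize $\partial A$, except for one point, by
$$p(t)=c+r\,\frac{(1-t^2)u+2tv}{1+t^2},\qquad t\in\mathbb R. \tag{1}$$
Note that
$$p(t)-p(0)=\frac{2r(tv-t^2u)}{1+t^2},\qquad \|p(t)-p(0)\|\le2r|t|. \tag{2}$$

**Lemma 2.** *Let $\Lambda\ge1$ and $s\ge3000\Lambda^3$. No disk $A\in\mathcal H$ has a parametrization (1) with both of the following properties:*

*(a) $p(0)$ is solid;*

*(b) for every $\tau\in(0,1]$, there is a $t\in[\tau/\Lambda,\tau]$ such that $p(t)$ is solid.*

*Proof.* Suppose that $A=D(c,r)$ has both properties. Lemma 1 gives a disk $B=D(c',r')\ne A$ in $\mathcal H$ with $|g_B(p(0))|\le2$. By (a), we have $r,r'\ge s$. Define
$$G(p)=\frac{\|p-c'\|^2-r'^2}{2r'}=g_B(p)+\frac{g_B(p)^2}{2r'}\ \ge\ g_B(p).$$
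On $\partial A$, we have $\|p-c'\|^2=r^2+2\langle p-c,c-c'\rangle+\|c-c'\|^2$, which is affine in $p$. Hence
$$Q(t):=(1+t^2)\,G(p(t))=q+\alpha t+\beta t^2$$
for some reals $q,\alpha,\beta$. If $t\in[0,1]$ and $p(t)$ is solid, Lemma 1 shows that $|g_B(p(t))|\le2$ or $g_B(p(t))>s/10$. Accordingly,
$$|Q(t)|\le5\quad\text{or}\quad Q(t)>s/10. \tag{3}$$
The first case holds at $t=0$, so $|q|\le5$.

We claim that $|\alpha|+|\beta|\le s/20$. Otherwise, let $N(t)=|\alpha|t+|\beta|t^2$, and choose $\tau\in(0,1)$ with $N(\tau)=s/20$. On $[0,\tau]$, we have $|Q|\le5+s/20\le s/10$. By (3), every $t\in(0,\tau]$ with $p(t)$ solid satisfies $|Q(t)|\le5$, and thus
$$|\alpha+\beta t|\le10/t.$$
By (b), there are two such values $t_1\in[\tau/\Lambda,\tau]$ and $t_2\in[t_1/(2\Lambda),t_1/2]$. They give
$$\frac{|\beta|t_1}{2}\le|\beta|(t_1-t_2)\le\frac{10}{t_1}+\frac{10}{t_2}\le\frac{30\Lambda}{t_1}.$$
It follows that $|\beta|t_1^2\le60\Lambda$ and $|\alpha|t_1\le10+60\Lambda\le70\Lambda$. Therefore
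$$N(\tau)\le\Lambda^2N(t_1)\le130\Lambda^3<s/20,$$
which contradicts the choice of $\tau$ and proves the claim.

For every real $t$, we now have
$$g_B(p(t))\le\frac{Q(t)}{1+t^2}\le|q|+|\alpha|+|\beta|\le s/10.$$
Taking the supremum gives $\|c-c'\|+r-r'\le s/10$. Hence $D(c,r-s/10)\subseteq A\cap B$. This disk contains the unit disk centered at $p(0)-(s/10+1)u$, which lies in $D(p(0),2s)$. By (a) and Fact 1), a user is covered twice. ■

### C. Disks of Arbitrary Radii

We begin with the upper bound. We enclose each connected component of an overlapping solution in one disk, and then apply the folklore procedure of merging intersecting disks. The estimate for a component is a geometric analogue of the bound on the radius of a graph by its longest induced path [9].

**Theorem 1.** *Every instance satisfies $r_D\le2(n/k)\,r^*$.*

*Proof.* Scale so that $r^*=1$, and take a finite set of $k$-enclosing unit disks that covers the users. Let $K$ be a connected component of their union, and let $n_K$ be the number of users in $K$. We show that $K$ lies in a disk of radius $2n_K/k$. By Fact 3), it suffices to consider three points $p_1,p_2,p_3\in K$.

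Let $\mathcal T$ be a smallest subfamily whose union is connected and contains these points. If no point lies in three disks of $\mathcal T$, then $k|\mathcal T|\le2n_K$, and Fact 2) gives the required disk.

Otherwise, let $o$ lie in three disks of $\mathcal T$. For each $i$, let $\mathcal C_i$ be a shortest sequence of disks of $\mathcal T$ in which the first contains $o$, the last contains $p_i$, and consecutive disks meet. Relabel so that the lengths satisfy $a_1\ge a_2\ge a_3$. Within one sequence, only consecutive disks meet, and only the first disk contains $o$.

By minimality, $\mathcal T=\mathcal C_1\cup\mathcal C_2\cup\mathcal C_3$. Thus the three first disks are distinct, and each belongs only to its own sequence. If a later disk of $\mathcal C_i$ met a disk of another sequence, we could delete the first disk of $\mathcal C_i$ from $\mathcal T$, contradicting minimality. The intersection graph of $\mathcal C_1\cup\mathcal C_2$ is therefore a path on $a_1+a_2$ disks. No user lies in three of them, so $k(a_1+a_2)\le2n_K$.

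We have $\|o-p_i\|\le2a_i$. Move from $o$ toward $p_1$ by $\min\{a_1-a_2,\|o-p_1\|\}$. The resulting point is within $a_1+a_2\le2n_K/k$ of all three points.

The disks obtained for all components have total radius at most $2n/k$. While two of them intersect, we merge them by Fact 2), which does not increase the total radius. The final disks are disjoint, cover all users, and are $k$-enclosing. ■

When $k$ is large compared with $n/k$, a single strip of users shows that the constant 2 cannot be lowered.

**Theorem 2.** *Let $0<\epsilon\le1$ and $m=\lfloor n/k\rfloor\ge2$. If $k\ge(315m/\epsilon)^7$, then*
$$\Pi_E(n,k)\ge\frac{2(m-1)}{1+\epsilon}.$$

*Proof.* Set
$$b=\lceil20/\epsilon\rceil,\qquad\Lambda=(m-1)b,\qquad s=3000\Lambda^3,\qquad W=\Lambda s.$$
Place one user at each lattice point of $[-3s,W+3s]\times[-3s,3s]$. Since $20\le\Lambda\le21m/\epsilon$, the number of these users is
$$(W+6s+1)(6s+1)\le14\Lambda s^2<(15\Lambda)^7\le k.$$
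Place $k$ users at each of the *hubs* $((i-\frac12)bs,\,4s)$ for $1\le i\le m-1$. Put all remaining users at the first hub. Every user is within $bs/2+10s$ of a hub, so
$$0<r^*\le bs/4+5s\le(1+\epsilon)\,bs/4.$$

Consider an exact cover, and let $Z=[0,W]\times\{0\}$. Each disk of the cover contains a hub, because the strip has fewer than $k$ users. A disk that also contains a point of height at most $2s$ has radius at least $s$. Hence every point within distance $s$ of $Z$ is solid.

Suppose that the disk $A$ covering the origin has radius less than $W/2$. It misses $(W,0)$, so $\partial A$ meets $Z$. Choose $p(0)\in\partial A\cap Z$. By (2), $p(t)$ is solid for all $0\le t\le s/W=1/\Lambda$. This contradicts Lemma 2.

Thus $r_E\ge W/2=(m-1)bs/2$, and the bound follows. ■

For smaller $k$, we use several strips at geometrically increasing heights. Their number is logarithmic, but a circle that meets the central line encounters them at every scale.

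**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $n\ge k\ge10^{12}$,*
$$\Pi_E(n,k)\ge c\,\frac nk\cdot\frac{\log k}{\log n}.$$

*Proof.* Set
$$s=\lfloor\sqrt k/3\rfloor,\quad\Lambda=(s/3000)^{1/3},\quad\lambda=\Lambda/2,\quad\rho=\frac{n}{10k\,(3+2\log_\lambda(2n))}.$$
Since $k\ge10^{12}$, we have $(2s+1)^2<k\le16s^2$, $\lambda\ge2$ and $\log\lambda=\Omega(\log k)$. It therefore suffices to prove $\Pi_E(n,k)\ge\rho/3$. This is trivial if $\rho<1$, so assume $\rho\ge1$ and put $R=\rho s$.

We first construct the instance. Let
$$Y=\{0\}\cup\{\pm s\lambda^j: j=0,1,2,\dots,\ s\lambda^j\le2R\}.$$
Place one user at each lattice point in the union of the strips
$$[-4R,4R]\times[y-2s,\,y+2s],\qquad y\in Y.$$
Since $|Y|\le3+2\log_\lambda(2n)$, the number of these users is at most
$$(8R+1)(4s+1)|Y|\le45\rho s^2|Y|\le5\rho k|Y|\le n/2.$$
At least $n/2\ge k$ users remain, and we put them all at $(0,10R)$. Each user in a strip lies in a square of side $4s$ inside that strip, and the square contains at least $16s^2\ge k$ users. Hence $0<r^*\le3s$.

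We next identify solid points of an exact cover. By Fact 1), a $k$-enclosing disk that misses $(0,10R)$ has radius greater than $s$. So does a disk that contains both $(0,10R)$ and a point of height at most $3R$. Consequently,
$$(x,y)\text{ is solid if }|x|\le2R\text{ and either }|y|\le s\text{ or }y\in Y. \tag{4}$$

Suppose that the disk $A$ covering the origin has radius at most $R$. Then $A\subseteq D((0,0),2R)$. Choose $p(0)\in\partial A$ on the horizontal axis. This point is solid by (4).

By (2), the height of $p(t)$ has the form $(at+bt^2)/(1+t^2)$. Replacing $v$ by $-v$ if necessary, we may assume $ab\ge0$. For $t\ge0$, the absolute height is then
$$h(t)=\frac{|a|t+|b|t^2}{1+t^2}.$$
For $\tau\in(0,1]$, it follows that
$$h(\tau)\ge\frac{|a|\tau+|b|\tau^2}{2}\ge\frac\Lambda2\,h(\tau/\Lambda)=\lambda\,h(\tau/\Lambda).$$
If $h(\tau/\Lambda)\le s$, then $p(\tau/\Lambda)$ is solid. Otherwise, by continuity, $h(t)=s\lambda^j$ for some $t\in[\tau/\Lambda,\tau]$ and some integer $j\ge0$. Since $h(t)\le2R$, this $p(t)$ is solid by (4).

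Both properties in Lemma 2 hold, which is impossible. Thus $r_E\ge R$ and $r_E/r^*\ge\rho/3$. ■

**Corollary 1.** *As $n\to\infty$, both $\Pi_E(n,k)$ and $\Pi_D(n,k)$ are*

- *$(2-o(1))\,n/k$ if $n^{0.9}\le k=o(n)$;*
- *$\Theta(n/k)$ if $k\ge n^\gamma$ for a fixed $\gamma>0$;*
- *$\Omega(n/\log n)$ and $O(n)$ for each fixed $k\ge10^{12}$.*

*Proof.* The upper bounds follow from Theorem 1. In the first case, $m\le k^{1/9}$ and $m\to\infty$, so Theorem 2 applies with $\epsilon=315k^{-2/63}\to0$. The other lower bounds follow from Theorem 3. ■

### D. Congruent Disks

With a common radius, an obstruction of constant size excludes a whole range of radii for the entire instance. We superimpose one obstruction for each power of two.

**Theorem 4.** *Let $M=36001^2$. For all $n\ge k\ge2$,*
$$2^{\lfloor(n-1)/(Mk)\rfloor}\le\Pi_{CE}(n,k)\le\Pi_{CD}(n,k)\le3\cdot2^{\lfloor n/k\rfloor-1}.$$

*Proof.* For the upper bound, take a maximal disjoint subfamily of an optimal overlapping solution. It has at most $\lfloor n/k\rfloor$ disks, and tripling their radii covers all users. While two current disks intersect, merge them by Fact 2) and double the radii of all the others. This happens at most $\lfloor n/k\rfloor-1$ times.

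For the lower bound, let $J=\lfloor(n-1)/(Mk)\rfloor$. We may assume $J\ge1$. Let $s=3000$ and $\Gamma=\mathbb Z^2\cap[-6s,6s]^2$, so that $|\Gamma|=M$. Place $k$ users at each point of $\bigcup_{j=0}^{J-1}2^j\Gamma$, one user at $(6s\cdot2^{J-1}+2s,\,0)$, and the remaining users at the origin. The nearest location to the single user is at distance $2s$, so $r^*=s$.

Suppose that an exact cover has common radius $r<2^Js$. Since $r\ge r^*$, we have $2^js\le r<2^{j+1}s$ for some $0\le j<J$. Scale the plane by $2^{-j}$. Every point of $\Gamma$ is now a user location, and the radius lies in $[s,2s)$.

The disk covering the origin lies in $D((0,0),4s)$, so all its boundary points are solid. This contradicts Lemma 2 with $\Lambda=1$. Hence $r_{CE}\ge2^Jr^*$. ■

## V. Bounds for Non-overlapping Groups

In this section, a disk may contain users from other groups, and the price becomes a constant.

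### A. Lower Bound

We use a ring of seven disks that holds too few users for four groups. For $i\in\mathbb Z_7$, let
$$c_i=\frac{(\cos(2\pi i/7),\ \sin(2\pi i/7))}{\sin(\pi/7)}.$$
Consecutive disks $D(c_i,1)$ are tangent. Place $\lceil(k-4)/2\rceil$ users at each of the seven points of tangency.

On the boundary of $D(c_i,1)$, place four *outer users* $q_{4i},\dots,q_{4i+3}$. Their directions from $c_i$ make counterclockwise angles
$$-\frac{3\pi}{14},\quad-\frac\pi{21},\quad\frac\pi{21},\quad\frac{3\pi}{14}$$
with the vector $c_i$. All seven disks are $k$-enclosing, so $r^*\le1$.

**Theorem 5.** *For every $k\ge36$, this instance satisfies $r_P>\frac83r^*$.*

*Proof.* We first show that two outer users are more than $16/3$ apart if their indices have cyclic distance at least 9 in $\mathbb Z_{28}$. Their disks are two or three steps apart on the ring.

For three steps, the centers are $2\sin(3\pi/7)/\sin(\pi/7)>4.49$ apart. The offset of each user from its center makes an angle of at most $\pi/14+3\pi/14<\pi/3$ with the direction away from the other center. Hence the users are more than $5.49$ apart.

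For two steps, the users are $q_{4i+a}$ and $q_{4i+11-b}$ with $a,b\ge0$ and $a+b\le2$. Rotate the ring so that $c_i$ and $c_{i+2}$ have polar angles $3\pi/14$ and $11\pi/14$. The centers then have equal height and distance $4\cos(\pi/7)>3.6038$. The offsets of the two users are $(\cos\phi_a,\sin\phi_a)$ and $(-\cos\phi_b,\sin\phi_b)$, where
$$\phi_0=0,\qquad\phi_1=\pi/6,\qquad\phi_2=11\pi/42.$$
If $a,b\le1$, the horizontal distance exceeds $3.6038+\sqrt3>16/3$. Otherwise $\{a,b\}=\{0,2\}$. Since $\cos\phi_2>0.6801$ and $\sin\phi_2>0.733$, the squared distance then exceeds
$$5.2839^2+0.733^2>28.45>(16/3)^2.$$

Now consider the outer users in a disk of radius $8/3$. Shift the indices so that one of them has index 0. All their indices then lie in $\{-8,\dots,8\}$. A difference between 9 and 16 has cyclic distance at least 9, so no two indices differ by more than 8. The disk therefore contains at most nine outer users.

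The instance has at most $7(k-3)/2+28<4k$ users, so a partition has at most three groups. Three groups of radius at most $8/3$ contain at most 27 of the 28 outer users. ■

### B. Upper Bound

The greedy factor 3 is tight in general metric spaces. To see this, take a cycle of ten unit edges, and place $\lceil(k-1)/2\rceil$ users at every second vertex. Attach one user by a unit edge to each of the other five vertices, so that $r^*\le1$. For $k>10$, a partition has at most two groups. One group contains three attached users, and two of these are at distance 6.

In the plane, we improve on the factor 3 by enlarging the disjoint family through standard local search and then moving its centers slightly. Scale so that $r^*=1$, and let $C$ be the set of centers returned by OLoQ.

1) Maintain a set $S\subseteq C$ whose pairwise distances exceed 2. While possible, add one point, or replace one point by two, preserving this property.
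2) For $a\in S$, let $P_a$ consist of the points of $C$ for which $a$ is the only member of $S$ within distance 2. Let $z_a$ be the center of the smallest disk containing $P_a$, and set $h_a=a+0.045(z_a-a)$.
3) Tag the users in $D(a,1)$ with $h_a$. Tag every other user with the nearest $h_a$.

**Theorem 6.** *For every instance, this procedure returns a partition of cost at most $2.962\,r^*$ in polynomial time.*

*Proof.* Each change in Step 1) increases $|S|$, so there are at most $n$ changes. The disks $D(a,1)$ with $a\in S$ are disjoint and $k$-enclosing, so each group has at least $k$ users.

We have $a\in P_a$. The diameter of $P_a$ is at most 2, since two points farther apart could replace $a$. By Fact 4), $P_a\subseteq D(z_a,2/\sqrt3)$. Hence $\|h_a-a\|<0.052$, and every $c\in P_a$ satisfies
$$\|c-h_a\|\le0.955\|c-a\|+0.045\|c-z_a\|<1.962.$$
Thus $D(c,1)\subseteq D(h_a,2.962)$ for all $c\in P_a$, including $c=a$.

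By maximality, every remaining $c\in C$ is within distance 2 of two distinct points $a,a'\in S$. Let $w$ be their midpoint, and let $d=\|a-a'\|/2>1$. The parallelogram law gives $\|c-w\|^2+d^2\le4$, so $\|c-w\|<\sqrt3$. For $p\in D(c,1)$,
$$\frac{\|p-a\|^2+\|p-a'\|^2}{2}=\|p-w\|^2+d^2\le5+2\|c-w\|<5+2\sqrt3<2.91^2.$$
So $p$ is within $2.91$ of $a$ or $a'$, and hence within $2.962$ of $h_a$ or $h_{a'}$. ■

## VI. Conclusion and Future Work

We bounded how much of the quality of OLoQ can survive the removal of overlap. Disjoint groups cost a factor below 3. Non-overlapping disks cost a factor at most $2n/k$, which is tight up to a logarithmic factor for large $k$ and asymptotically exact when $n^{0.9}\le k=o(n)$. A common radius raises the price to an exponential in $n/k$.

Three questions remain open. First, Theorems 1 and 3 differ by a factor $O(\log n/\log k)$, which we have not closed for $k=n^{o(1)}$. Second, the constants in Theorems 2–4 are large and unoptimized, and we do not know the least $k$ for which $\Pi_E(n,k)$ is unbounded in $n$. Third, the worst-case price of disjoint groups over all $n$ and $k$ is determined only to lie in $(8/3,\,2.962]$.
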